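# Worst-Case Forecasting Error of First-Order GNAR Models with Misspecified Inverse Distance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised network autoregressive (GNAR) models usually weight neighbours by reciprocal distance. Liu, Nason, Das and Grebby estimate the distance exponent instead, and ask what a wrong exponent costs when the coefficients are refitted and forecasts run several steps ahead. We answer this for stable first-order models with non-negative coefficients, positive exponents and uncorrelated noise of equal variances, in the long-sample limit. The one-step cost is bounded, but the refitted model can be explosive. We find the exact growth exponent of the worst iterated $h$-step error over networks of maximum degree $\Delta$ with arbitrary edge lengths. When the true exponent is at least twice the working one, this error has order $\Delta^{h-2^{1-h}}$. The lower bound applies to every choice of coefficients that beats a network-free autoregression by a fixed margin at one step. On a periodic planar lattice with neighbourhood radius $R$, reciprocal weights give an explosive fit for large $R$ whenever the true exponent exceeds one.

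*Keywords:* network time series; misspecification; multi-step forecasting; lower bound.

## 1. Introduction

Network autoregressions describe a large multivariate time series with few parameters. In the GNAR model [2] and the network vector autoregression [10], each node depends on its own past and on a weighted average of its neighbours' past. The weights are normally fixed in advance. Liu et al. [3] introduced the GNARID model, whose weights are proportional to $d_{n,m}^{-\lambda}$ with $\lambda$ estimated from the data. In their simulations, the default $\lambda=1$ raises the one-step error by up to 34%.

It is natural to ask how large this improvement can be. Proposition 5.1 of [3] gives the one-step cost of a wrong exponent with the autoregressive coefficients held at their true values. That paper leaves open both the effect of refitting the coefficients and the error at longer horizons. It also observes, in one example, that overestimating $\lambda$ does less harm than underestimating it.

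Other work treats perturbations of a general weight matrix. Yin et al. [9, Section 3.4] show that the limit law of least squares is unaffected if the perturbation vanishes quickly enough. Papamichalis et al. [5, Proposition 3] compare plug-in forecasts under a correct and a perturbed network, and find that the discrepancy fades with the horizon in a contracting system. The sensitivity of iterated forecasts to misspecification is a familiar concern [4], although the population fit of an unrestricted vector autoregression is stable [8].

We show that a GNAR fit has no such protection. Weights that are too diffuse dilute the informative neighbours, and least squares compensates by inflating the network coefficient. This helps at one step, but it amplifies any movement that the neighbours share. For the first-order model of Assumption 1, with long-sample coefficients, we prove three results.

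* Proposition 3.1 gives the exact worst-case growth exponents, in the maximum degree, of the fitted spectral radius and the iterated $h$-step error. It also shows that, on the extremal networks, every stable fit gives up almost all of the one-step benefit of the network.
* Proposition 3.2 treats networks in which all nodes see the same distances. There, overestimation has bounded cost at each fixed horizon, whereas any underestimation has unbounded worst-case cost at long enough horizons.
* Proposition 5.1 shows that the default exponent gives explosive fits on a planar lattice with Euclidean distances and large neighbourhoods.

Proofs are in Appendix A, and the supporting constructions are in Appendix B.

### 1.1 Notation

We write $P_{n,:}$ for row $n$ of a matrix $P$, $P'$ for its transpose and $\rho(P)$ for its spectral radius. For a vector, $\|x\|_p$ is the $\ell^p$ norm. The mass of a non-negative vector is its $\ell^1$ norm. Let $[s]=\{1,\dots,s\}$ and $x_+=\max(x,0)$. Positive constants $c,C$, and those implied by $O$ and $\Theta$, may change from line to line. They depend only on the parameters $\alpha,\beta,\lambda,\lambda_0,h,\sigma$ introduced below, and never on the network.

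## 2. GNAR with a Misspecified Exponent

A *network* is a finite simple undirected graph on $N$ nodes, none isolated, with edge lengths $d_{n,m}=d_{m,n}\in(0,\infty)$. Let $\mathcal N(n)$ be the set of neighbours of $n$. The inverse distance weight matrix is

$$
W(\lambda)_{n,m}=\frac{d_{n,m}^{-\lambda}}{\sum_{q\in\mathcal N(n)}d_{n,q}^{-\lambda}}\quad\text{for }m\in\mathcal N(n), \tag{2.1}
$$

with all other entries zero. Write $W_0=W(\lambda_0)$ for the true weights and $W=W(\lambda)$ for the working weights. The data follow the stationary GNARID$(1,[1],\lambda_0)$ process

$$
\mathbf X_t=A\mathbf X_{t-1}+\epsilon_t,\qquad A=\alpha I+\beta W_0 .
$$

The following assumption is in force throughout. Up to the scale of the noise, it covers the misspecification experiments of [3].

**Assumption 1.** We have $\alpha\ge0$, $\beta>0$, $\gamma:=\alpha+\beta<1$ and $\lambda,\lambda_0>0$. The innovations are i.i.d. over time with mean zero and covariance $I$.

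Put $\kappa=\lambda_0/\lambda$ and $G=(1-\gamma^2)^{-1}$. The covariance of $\mathbf X_t$ is $\Gamma=\sum_{l\ge0}A^l(A^l)'$. For $N\times N$ matrices define

$$
\langle P,Q\rangle=\frac1N\operatorname{tr}(P\Gamma Q'),\qquad 
\|P\|_\Gamma^2=\langle P,P\rangle,\qquad 
S(P,Q)=\langle P,Q\rangle-\frac{\langle P,I\rangle\langle Q,I\rangle}{\langle I,I\rangle}.
$$

A GNAR model with coefficients $(a,b)$ forecasts $\mathbf X_{t+h}$ by $(aI+bW)^h\mathbf X_t$. Its mean squared prediction error (MSPE) per node is that of the oracle forecast $A^h\mathbf X_t$ plus the following excess.

**Definition 2.1.** The *excess $h$-step error* and the *network gain* of $(a,b)$ are

$$
E_h(a,b)=\|(aI+bW)^h-A^h\|_\Gamma^2,\qquad H(a,b)=E^{\rm AR}-E_1(a,b).
$$

Here $E^{\rm AR}=\min_aE_1(a,0)$ is the excess error of the best AR(1) model with a common coefficient.

The oracle MSPE per node lies in $[1,G]$, so the ratio of the two MSPEs is $\Theta(1+E_h)$. When $\lambda_0$ is identifiable, the GNARID estimator converges to the true parameters [3, Proposition 3.1]. This ratio therefore measures the long-sample benefit of tuning the exponent.

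**Lemma 2.1.** (i) $\Gamma\succeq I$, and every entry of $\Gamma$ lies in $[0,G]$.

(ii) If $P$ has zero diagonal, then $\|P\|_\Gamma^2/(4G)\le S(P,P)\le\|P\|_\Gamma^2$.

(iii) For all real $a,b$, we have $|b|/2\le\rho(aI+bW)\le|a|+|b|$.

A standard projection argument now gives the exact one-step error after refitting.

**Proposition 2.1.** As the series length tends to infinity, the least squares coefficients for the working exponent converge almost surely to

$$
b^*=\beta\frac{S(W_0,W)}{S(W,W)},\qquad a^*=\alpha+\frac{\langle\beta W_0-b^*W,I\rangle}{\langle I,I\rangle}.
$$

Moreover, $E^{\rm AR}=\beta^2S(W_0,W_0)$, $H(a^*,b^*)=\beta^2S(W_0,W)^2/S(W,W)$, and

$$
|a^*|\le\sqrt G,\qquad |b^*|\,\|W\|_\Gamma\le2\sqrt G\,\|W_0\|_\Gamma\le 2G. \tag{2.2}
$$

We write $B^*=a^*I+b^*W$, $\rho^*=\rho(B^*)$ and $E_h^*=E_h(a^*,b^*)$.

With the coefficients held at their true values, $E_h(\alpha,\beta)\le4G\gamma^{2h}$ on every network. The refitted error behaves very differently.

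## 3. Worst-Case Forecasting Error

### 3.1 General Networks

Define

$$
\tau=\begin{cases}\min\{1-\lambda/\lambda_0,\ 1/2\},&\lambda\le\lambda_0,\\[2pt] (\lambda-\lambda_0)/(2\lambda-\lambda_0),&\lambda\ge\lambda_0,\end{cases}
$$

and

$$
e_h(x)=\min\{2hx,\ 2(h-1)x+1-2^{1-h}\}.
$$

Two lemmas explain these quantities. The first limits the dilution caused by a wrong exponent, and hence, by (2.2), the inflation of $b^*$.

**Lemma 3.1.** If all degrees are at most $\Delta$, then $\|W_0\|_\Gamma\le C\Delta^\tau\|W\|_\Gamma$.

The second limits how far weights that spread out in one step can concentrate again in later steps.

**Lemma 3.2.** If all degrees are at most $\Delta$, then for every $j\ge1$,

$$
\|W^j\|_\Gamma^2\le G\min\{1,\ \Delta^{1-2^{1-j}}\|W\|_\Gamma^2\}.
$$

Our main result shows that the exponents obtained by combining these bounds cannot be improved.

**Proposition 3.1.** (i) For every $h\ge1$ and every network of maximum degree at most $\Delta$,

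$$
\rho^*\le C\Delta^\tau,\qquad E_h^*\le C\Delta^{e_h(\tau)}.
$$

(ii) Let $\lambda\ne\lambda_0$ and $h\ge2$. Set $\sigma=\tau$ if $\lambda<\lambda_0$, and fix any $\sigma\in(0,\tau)$ if $\lambda>\lambda_0$. For all sufficiently large $\Delta$, there is a connected network of maximum degree at most $\Delta$ on which $H(a^*,b^*)\ge c$. On this network, every $(a,b)\in\mathbb R^2$ with $H(a,b)\ge\delta>0$ satisfies

$$
\rho(aI+bW)\ge c\,\delta\,\Delta^\sigma,\qquad 1+E_h(a,b)\ge c\,\delta^{2h}\Delta^{e_h(\sigma)}.
$$

Part (ii) is not specific to least squares. On these networks the working weights offer a gain of constant order, yet every stable choice of coefficients has gain at most $C\Delta^{-\sigma}$.

**Corollary 3.1.** Let $\lambda\neq\lambda_0$ and fix $h\geq1$. With suprema over networks of maximum degree at most $\Delta$, as $\Delta\to\infty$,

$$
\sup\rho^*=\Delta^{\tau+o(1)},\qquad \sup(1+E_h^*)=\Delta^{e_h(\tau)+o(1)}.
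$$

If $\lambda<\lambda_0$, these suprema are $\Theta(\Delta^\tau)$ and $\Theta(\Delta^{e_h(\tau)})$.

For example, take $\lambda=1$ and $\lambda_0\in\{3,5\}$, as in the simulations of [3]. The largest possible MSPE ratios at horizons $1,2,3,4$ have orders $1$, $\Delta^{3/2}$, $\Delta^{11/4}$ and $\Delta^{31/8}$.

The corollary also gives a worst-case form of the asymmetry noticed in [3]. Overestimating the exponent by a factor $r>1$ gives $\tau=(r-1)/(2r-1)$. Underestimating it by the same factor gives the strictly larger value $\min\{1-1/r,1/2\}$.

**Remark 3.1.** Growth in $\Delta$ requires a growing spread of distances. If the lengths in each neighbourhood lie within a factor $\Lambda$ of each other, then $W_0\le\Lambda^{|\lambda-\lambda_0|}W$ entrywise, and (2.2) gives $|b^*|\le C\Lambda^{|\lambda-\lambda_0|}$. This applies to the distances in $[1,2]$ used in the application of [3].

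### 3.2 Homogeneous Networks

Call a network *homogeneous* if every node has the same multiset of incident edge lengths. Then $W$ and $W_0$ are symmetric, and $A$ has spectral norm $\gamma$. The true process therefore meets the uniform stability condition in Assumption 4 of [3].

**Proposition 3.2.** Fix $h\geq1$ and consider homogeneous networks.

(i) If $\lambda\ge\lambda_0$, then $\rho^*\le C$ and $E_h^*\le C$.

(ii) If $\lambda<\lambda_0$, then, with suprema over degree at most $\Delta$ and as $\Delta\to\infty$,

$$
\sup\rho^*=\Theta(\Delta^\tau),\qquad\sup(1+E_h^*)=\Theta\big(\Delta^{(2h\tau-1)_+}\big).
$$

(iii) We always have $E_1^*\le\beta^2/(1-\alpha^2-\beta^2)$. If $\lambda_0>2\lambda$, this bound is the supremum over all homogeneous networks.

Thus the worst-case cost of underestimation is unbounded exactly at the horizons $h>1/(2\tau)$. The 34% increase reported in [3] occurs at $(\alpha,\beta,\lambda,\lambda_0)=(0.01,0.89,1,5)$. For these parameters, the ceiling in (iii) is an increase of about 381%.

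## 4. Numerical Example

The *paired clique* with parameters $D\ge2$ and $\xi\ge1$ is the complete graph on $D$ pairs of nodes. Partners are at distance $1$, and all other distances equal $\xi^{1/\lambda}$. The matrix $W$ gives weight $u=1/(\xi+2D-2)$ to each non-partner and $v=\xi u$ to the partner. Its eigenvalues are

$$
1\ \ge\ v-2u\ \ge\ -v,\qquad\text{with multiplicities } 1,\ D-1,\ D. \tag{4.1}
$$

The eigenvectors are, respectively, the constants, the zero-sum vectors that are constant on pairs, and the vectors that sum to zero on each pair. The same holds for $W_0$, with weights $u_0,v_0$ obtained by replacing $\xi$ by $\xi^\kappa$.

Take 100 nodes, distances $1$ and $10$, and $(\alpha,\beta,\lambda,\lambda_0)=(0.45,0.45,1,3)$. Proposition 2.1 and (4.1) give $(a^*,b^*)\approx(0.625,1.102)$. Hence $\rho^*\approx1.73$, although $\rho(A)=0.9$.

| Horizon $h$ | 1 | 2 | 3 | 4 | 5 | 6 |
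|---|---|---|---|---|---|---|
| GNARID (oracle) | 1.00 | 1.37 | 1.64 | 1.85 | 2.00 | 2.11 |
| AR(1), common coefficient | 1.27 | 1.62 | 1.88 | 2.07 | 2.20 | 2.28 |
| GNAR, $\lambda=1$ | 1.20 | 1.76 | 2.83 | 5.58 | 13.6 | 37.7 |

*Table 1. Long-sample MSPE per node, evaluated from the closed forms.*

A one-step comparison favours the GNAR fit over the AR(1) model. At horizon six, the GNAR error is about sixteen times the AR(1) error.

## 5. Planar Lattice Application

Gridded data are often made into a network by joining all sites within a fixed radius. Take the nodes to be $(\mathbb Z/\ell\mathbb Z)^2$ with $\ell>2R$. Join two nodes when their Euclidean distance on the torus is at most $R$, and use that distance as the edge length. Put

$$
Z_0=\sum_{x\in\mathbb Z^2,\ 0<|x|\le R}|x|^{-\lambda_0}.
$$

This has order $R^{2-\lambda_0}$, $\log R$ or $1$ according as $\lambda_0<2$, $\lambda_0=2$ or $\lambda_0>2$.

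**Proposition 5.1.** Let $\lambda=1<\lambda_0$ and fix $h\ge2$. As $R\to\infty$, uniformly in $\ell>2R$,

$$
\rho^*=\Theta\Big(\frac{R}{Z_0\log R}\Big)\to\infty,\qquad 1+E_h^*=\Theta\big(1+(\rho^*)^{2h}R^{-2}\big).
$$

Here $\Delta=\Theta(R^2)$. For $\lambda_0>2$, the error has order $\Delta^{h-1}/(\log\Delta)^{2h}$. The default exponent on the ordinary lattice thus comes within logarithmic factors of the worst homogeneous network.

## 6. Conclusion and Future Research

Under Assumption 1, tuning the distance exponent improves one-step forecasts by at most a constant factor. For iterated forecasts the improvement can be polynomial in the neighbourhood size, and we have identified the power. The cause is the refitted network coefficient, so the spectral radius of a fixed-weight fit should be checked before the fit is iterated. A direct regression of $\mathbf X_{t+h}$ on $\mathbf X_t$ and $W\mathbf X_t$ avoids the explosion, since its long-sample excess error is at most $\|A^h\|_\Gamma^2\le G\gamma^{2h}$.

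For $\lambda>\lambda_0$, our bounds on general networks match only up to a factor $\Delta^{o(1)}$. We have not treated higher lag orders, correlated innovations or finite-sample error. It would also be interesting to find the worst case over arbitrary configurations of sites in the plane.

## References

1. Harris, T. E. (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.
2. Knight, M., Leeming, K., Nason, G. P. & Nunes, M. (2020) Generalized network autoregressive processes and the GNAR package. *J. Statist. Soft.* 96(5), 1–36.
3. Liu, H., Nason, G. P., Das, S. & Grebby, S. (2026) Improved forecasting for multivariate time series using GNAR models with general inverse distance weights. arXiv:2610.19921.
4. Marcellino, M., Stock, J. H. & Watson, M. W. (2006) A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series. *J. Econometrics* 135, 499–526.
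5. Papamichalis, M., Ruane, R. & Papamichalis, T. (2025) State-space modeling of time-varying spillovers on networks. arXiv:2512.18584.
6. Sogge, C. D. (1993) *Fourier Integrals in Classical Analysis.* Cambridge University Press.
7. Whittaker, E. T. & Watson, G. N. (1927) *A Course of Modern Analysis*, 4th edn. Cambridge University Press.
8. Whittle, P. (1963) On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50, 129–134.
9. Yin, H., Safikhani, A. & Michailidis, G. (2021) A general modeling framework for network autoregressive processes. arXiv:2110.09596.
10. Zhu, X., Pan, R., Li, G., Liu, Y. & Wang, H. (2017) Network vector autoregression. *Ann. Statist.* 45, 1096–1123.

## Appendix A. Proofs

**Proof of Lemma 2.1.** (i) The rows of $A^l$ are non-negative with mass $\gamma^l$. Hence the entries of $A^l(A^l)'$ lie in $[0,\gamma^{2l}]$. Each such term is positive semi-definite, and the term $l=0$ is $I$.

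(ii) We have $S(P,P)=\min_a\|P-aI\|_\Gamma^2$. Since $\Gamma\succeq I$ and $P$ has zero diagonal, $|a|\le\|P-aI\|_\Gamma$. As $\|I\|_\Gamma\le\sqrt G$, it follows that $\|P\|_\Gamma\le(1+\sqrt G)\|P-aI\|_\Gamma\le 2\sqrt G\|P-aI\|_\Gamma$.

(iii) The upper bound holds because $W$ is stochastic. Since $W$ has eigenvalue $1$ and trace zero, it has an eigenvalue $\phi$ with negative real part. The eigenvalues $a+b$ and $a+b\phi$ are at least $|b|$ apart. ∎

For a row vector $\mu$, put $|\mu|_\Gamma=(\mu\Gamma\mu')^{1/2}$. Then $\|P\|_\Gamma^2$ is the average of $|P_{n,:}|_\Gamma^2$ over $n$. By Lemma 2.1(i) and the series for $\Gamma$,

$$
\|\mu A^l\|_2\le|\mu|_\Gamma\le\sqrt G\|\mu\|_1\quad(l\ge0),\qquad 0\le\mu\le\nu\ \Rightarrow\ |\mu|_\Gamma\le|\nu|_\Gamma. \tag{A.1}
$$

**Proof of Proposition 2.1.** The process is ergodic [3, Proposition 2.1]. The normal equations therefore converge to those for projecting $A$ onto the span of $I$ and $W$ under $\langle\cdot,\cdot\rangle$. These are non-singular by Lemma 2.1(ii), and eliminating $a$ gives the formulae.

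Next, $|a^*|\le\|B^*\|_\Gamma\le\|A\|_\Gamma\le\sqrt G$. Cauchy–Schwarz gives $(b^*)^2\le S(W_0,W_0)/S(W,W)$, and Lemma 2.1(ii) completes (2.2). ∎

Since $\|A^h\|_\Gamma\le\sqrt G$, we have, uniformly in $(a,b)$,

$$
1+E_h(a,b)=\Theta\big(1+\|(aI+bW)^h\|_\Gamma^2\big). \tag{A.2}
$$

The binomial theorem and (2.2) then give

$$
E_h^*\le C\Big(1+\max_{1\le j\le h}|b^*|^{2j}\|W^j\|_\Gamma^2\Big). \tag{A.3}
$$

**Proof of Lemma 3.1.** Let $w$ and $w^0$ be corresponding rows of $W$ and $W_0$, so that $w^0_m=w_m^\kappa/\sum_iw_i^\kappa$. It suffices to prove $|w^0|_\Gamma\le C\Delta^\tau|w|_\Gamma$.

Suppose $\kappa\ge1$. Since $w_m\le\|w\|_\kappa$ and $1=\|w\|_1\le\Delta^{1-1/\kappa}\|w\|_\kappa$,

$$
w_m^0\le w_m/\|w\|_\kappa\le\Delta^{1-1/\kappa}w_m. \tag{A.4}
$$

By (A.1), the claim holds with exponent $1-1/\kappa$. It also holds with exponent $1/2$, because $|w^0|_\Gamma\le\sqrt G$ and $|w|_\Gamma\ge\|w\|_2\ge\Delta^{-1/2}$.

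Suppose $\kappa<1$, so that $\tau=(1-\kappa)/(2-\kappa)$. Put $q=\|w\|_2^2$ and $L=\Delta^\tau$, and note that $\Delta=L^{2+\kappa/(1-\kappa)}$. Jensen's inequality gives $\sum_iw_i\,w_i^{\kappa-1}\ge q^{\kappa-1}$, where the sum is over the neighbours. Also $x^\kappa\le Lx+L^{-\kappa/(1-\kappa)}$ for all $x\ge0$. Hence

$$
w_m^0\le q(w_m/q)^\kappa\le Lw_m+qL^2/\Delta .
$$

The vector $(w^0-Lw)_+$ therefore has mass at most $\min\{1,qL^2\}\le L\sqrt q\le L|w|_\Gamma$. By (A.1), $|w^0|_\Gamma\le(1+\sqrt G)L|w|_\Gamma$. ∎

**Proof of Lemma 3.2.** Let $z_j(n)=|(W^j)_{n,:}|_\Gamma^2\le G$, with average $\bar z_j=\|W^j\|_\Gamma^2$. For $j\geq2$, the triangle and Cauchy–Schwarz inequalities give

$$
z_j(n)\le\Big(\sum_mW_{n,m}\sqrt{z_{j-1}(m)}\Big)^2\le z_1(n)\sum_{m\in\mathcal N(n)}z_{j-1}(m).
$$

Take the geometric mean of this bound and the bound $G$, average over $n$, and apply Cauchy–Schwarz again. Each $m$ lies in at most $\Delta$ neighbourhoods, so

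$$
\bar z_j\le(G\Delta\,\bar z_1\bar z_{j-1})^{1/2}.
$$

Induction from $\bar z_1\le G\bar z_1$ gives $\bar z_j\le G\Delta^{1-2^{1-j}}\bar z_1$. ∎

**Proof of Proposition 3.1.** (i) By (2.2) and Lemma 3.1, $|b^*|\le C\Delta^\tau$, which bounds $\rho^*$. Since also $|b^*|\|W\|_\Gamma\le2G$, Lemma 3.2 gives $|b^*|^{2j}\|W^j\|_\Gamma^2\le C\Delta^{e_j(\tau)}$. The exponent is non-decreasing in $j$, so (A.3) applies.

(ii) We combine two of the tiered networks defined in Appendix B. The *amplifier* of Lemma B.2 forces a large coefficient. The *funnel* of Lemma B.3 turns a large coefficient into a large $h$-step error while barely affecting the one-step fit.

Let $D$ be the largest $2^{h-1}$-th power of an integer with $3D+2\le\Delta$, so that $D=\Theta(\Delta)$. Put $L=D^\sigma$ and $M=D^{1-2^{1-h}}$. For $\eta\in(0,1)$, choose a rational $f$ with

$$
\tfrac12\eta\min\{1,M/L^2\}\le f\le\eta\min\{1,M/L^2\}.
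$$

Take disjoint copies of the two networks so that the funnels hold a fraction $f$ of the nodes. Then $\Gamma$ is block diagonal. Each inner product is $(1-f)$ times its amplifier value plus $f$ times its funnel value.

Lemma B.3 gives $f\|W\|^2_{\Gamma,\rm funnel}\le C\eta L^{-2}$, with $C$ independent of $\eta$. Hence $\|W\|_\Gamma\le C/L$ on the union, and $f\|W\|_{\Gamma,\rm funnel}\le C\eta/L$.

The inner products $\langle I,I\rangle$ and $\langle I,W_0\rangle$ differ from their amplifier values by $O(\eta)$. By Cauchy–Schwarz, $\langle I,W\rangle$ and $\langle W_0,W\rangle$ are $O(1/L)$ and differ from their amplifier values by $O(\eta/L)$. Since $\langle I,I\rangle\ge1$, the quantity $S(W_0,W)$ changes by $O(\eta/L)$. Fix a constant $\eta$ small enough that $S(W_0,W)\ge c/L$.

Select one node in each component, and join the selected nodes by a path in a new highest tier. This changes neither the weights nor the graph distances within a component, and all degrees remain at most $\Delta$. Passing to a close ordinary approximation, as described in Appendix B, gives a connected network with

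$$
\|W\|_\Gamma\le C/L,\qquad S(W_0,W)\ge c/L,\qquad (W^hW_0^{h+1})_{n,o}\ge1/4. \tag{A.5}
$$

The last inequality holds for each $n$ in the set $V_h$ of a funnel with root $o$. Such nodes form a fraction at least $cf$ of the network.

Proposition 2.1 and (A.5) give $H(a^*,b^*)\ge c$. Now suppose $H(a,b)\ge\delta$. We have

$$
\sqrt{E^{\rm AR}}\le\sqrt{E_1(a,0)}\le\sqrt{E_1(a,b)}+|b|\,\|W\|_\Gamma .
$$

Hence $\delta\le2\sqrt{E^{\rm AR}}\,|b|\,\|W\|_\Gamma\le C|b|/L$. Lemma 2.1(iii) gives the bound on the spectral radius.

Put $B=aI+bW$ and take $n,o$ as in (A.5). Their graph distance is $2h+1$, so only the term of highest degree contributes to the following entry:

$$
(B^hA^{h+1})_{n,o}=b^h\beta^{h+1}(W^hW_0^{h+1})_{n,o}.
$$

By (A.1), $|(B^h)_{n,:}|_\Gamma\ge c|b|^h$. Therefore

$$
\|B^h\|_\Gamma^2\ge cf|b|^{2h}\ge c\,\delta^{2h}\min\{L^{2h},L^{2h-2}M\}=c\,\delta^{2h}D^{e_h(\sigma)},
$$

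and (A.2) finishes the proof. ∎

**Proof of Corollary 3.1.** Apply Proposition 3.1 to $(a^*,b^*)$, letting $\sigma\uparrow\tau$ when $\lambda>\lambda_0$. For $h=1$ the lower bound on $1+E_1^*$ is trivial, since $e_1(\tau)=0$. ∎

**Proof of Proposition 3.2.** By symmetry, $\Gamma=(I-A^2)^{-1}\preceq GI$. All rows and columns of $W$ are permutations of one vector $w$, and those of $W_0$ are permutations of one vector $w^0$. Thus (2.2) gives $|b^*|\le C\|w^0\|_2/\|w\|_2$.

(i) The function $\psi(y)=\log\sum_md_{n,m}^{-y}$ is convex. Hence $\log\|w\|_2^2=\psi(2\lambda)-2\psi(\lambda)$ is non-decreasing in $\lambda$. So $|b^*|\le C$, and Lemma 2.1(iii) and (A.3) apply.

(ii) We use Young's inequality for kernels [6, Theorem 0.3.1]. It states that if all rows and columns of a matrix have $\ell^p$ norm at most $K$, then the matrix maps $\ell^q$ to $\ell^r$ with norm at most $K$, whenever $1\le q\le r\le\infty$ and $1/q-1/r=1-1/p$. Applying it $j$ times to a coordinate vector, from $\ell^1$ to $\ell^2$, gives

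$$
\|W^j\|_\Gamma\le\sqrt G\,\|w\|_p^j,\qquad 1/p=1-1/(2j). \tag{A.6}
$$

Let $\nu=\min\{\kappa,2\}=1/(1-\tau)$. By (A.4) and $\|w^0\|_2\le1$, we have $|b^*|\le C/\|w\|_\nu$. Comparison of $\ell^p$ norms gives $\|w\|_p\le\Delta^{(\tau-1/(2j))_+}\|w\|_\nu$. So $|b^*|^{2j}\|W^j\|_\Gamma^2\le C\Delta^{(2j\tau-1)_+}$, and (A.3) bounds $E_h^*$. Proposition 3.1(i) bounds $\rho^*$.

For the lower bounds, take the paired clique in Lemma B.2 with $D=\lfloor\Delta/2\rfloor$. Proposition 2.1 gives $b^*\ge cD^\tau$, and hence $\rho^*\ge cD^\tau$. Finally, $\|(B^*)^h\|_\Gamma^2\ge(\rho^*)^{2h}/(2D)$, and (A.2) applies.

(iii) The eigenvalues $r_i$ of $A$ lie in $[\alpha-\beta,\alpha+\beta]$ and have mean $\alpha$. We have $E_1(a,0)=N^{-1}\sum_ik_a(r_i)$, where

$$
k_a(r)=\frac{(r-a)^2}{1-r^2}=\frac{(1-a)^2}{2(1-r)}+\frac{(1+a)^2}{2(1+r)}-1
$$

is convex on $(-1,1)$. Therefore

$$
E_1^*\le E^{\rm AR}\le\min_a\frac{k_a(\alpha-\beta)+k_a(\alpha+\beta)}2=\frac{\beta^2}{1-\alpha^2-\beta^2}.
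$$

If $\kappa>2$, take the paired clique with $\xi=D^\theta$, where $1/\kappa<\theta<1/2$, and let $D\to\infty$. Then $v_0\to1$ and $u_0\to0$. By (4.1), the spectral distribution of $A$ tends to equal masses at $\alpha\pm\beta$, so $E^{\rm AR}=\beta^2S(W_0,W_0)$ tends to the bound.

The mean absolute eigenvalue of $W$ is $O(D^{\theta-1})$, so $S(W_0,W)=O(D^{\theta-1})$. Also $S(W,W)\ge c\|w\|_2^2\ge c/D$. Thus $H(a^*,b^*)=O(D^{2\theta-1})\to0$. ∎

**Proof of Proposition 5.1.** The matrices $W$ and $W_0$ are convolutions with $w(x)=|x|^{-1}/Z$ and $w^0(x)=|x|^{-\lambda_0}/Z_0$ on $0<|x|\le R$, where $Z=\Theta(R)$. Lemma 2.1(ii) gives $S(W,W)=\Theta(\|w\|_2^2)=\Theta(R^{-2}\log R)$. The main step is to prove

$$
S(W_0,W)=\Theta\{1/(RZ_0)\}. \tag{A.7}
$$

*Upper bound.* The matrix $\Gamma$ is convolution with a non-negative kernel of mass $G$. By Hölder's inequality and $1+\lambda_0>2$,

$$
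S(W_0,W)\le\langle W_0,W\rangle\le G\|w^0\|_{1+1/\lambda_0}\|w\|_{1+\lambda_0}\le\frac{G}{ZZ_0}\sum_{x\ne0}|x|^{-1-\lambda_0}\le\frac C{RZ_0}.
$$

*Lower bound for $\lambda_0\le2$.* Since $\Gamma\ge I$ entrywise, $\langle W_0,W\rangle\ge1/(ZZ_0)$. In the Fourier basis, the eigenvalues of $\Gamma$ are a Lipschitz function of those of $W_0$. Both $W$ and $W_0$ have trace zero. Cauchy–Schwarz and Parseval's identity therefore give

$$
|\langle I,W_0\rangle|\le C\|w^0\|_2^2,\qquad|\langle I,W\rangle|\le C\|w^0\|_2\|w\|_2 .
$$

As $\|w^0\|_2\le C/Z_0$, the product of these terms is $O\{\sqrt{\log R}/(RZ_0^3)\}$. This is $o\{1/(RZ_0)\}$, because $Z_0\ge c\log R$.

*Lower bound for $\lambda_0>2$.* In $\ell^1(\mathbb Z^2)$, the kernel $w^0$ converges to the probability kernel $w^\infty$ proportional to $|x|^{-\lambda_0}$ on $x\ne0$. With $\delta_0$ the point mass at the origin, the kernel $\sum_l(\alpha\delta_0+\beta w^0)^{*2l}$ then also converges in $\ell^1$, to a limit $g$. The kernel of $\Gamma$ is the periodisation of this sum.

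The periodic extensions of $\delta_0$ and $Zw$ are bounded by one and converge pointwise. Consequently, along any sequence with $R\to\infty$ and $\ell>2R$,

$$
Z\,S(W_0,W)\to K:=\sum_{x\ne0}\frac{f(x)}{|x|},\qquad f=g*w^\infty-mg,
$$

where $m=(g*w^\infty)(0)/g(0)$, so that $f(0)=0$. It remains to show $K>0$.

For each $\nu>0$ and $x\ne0$, we have the classical representation

$$
|x|^{-\nu}=c_\nu\int_0^\infty y^{\nu/2-1}e^{-y|x|^2}\,dy,\qquad c_\nu>0. \tag{A.8}
$$

With $q=e^{-y}$, Jacobi's product formula [7, Section 21.3] states that

$$
\vartheta_y(k):=\sum_{j\in\mathbb Z}e^{-yj^2}\cos jk=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos k+q^{4j-2}).
$$

So $\vartheta_y$ is positive and strictly decreasing on $[0,\pi]$. By (A.8), the Fourier transform $\phi$ of $w^\infty$ is a positive mixture of the functions $\vartheta_y(k_1)\vartheta_y(k_2)-1$. Hence $\phi$ is even in each coordinate, and strictly decreasing in each coordinate on $[0,\pi]^2$.

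Put $r=\alpha+\beta\phi$ and $a_0=\alpha+\beta m$. The number $m$ is a weighted mean of $\phi$, so $|a_0|<1$. The transform of $f$ is

$$
\hat f=\frac{r-a_0}{\beta(1-r^2)},
$$

which is strictly increasing in $r$ because $1-2a_0r+r^2>0$. Thus $\hat f$ is strictly decreasing in each coordinate on $[0,\pi]^2$, and it has mean $f(0)=0$.

By Parseval's identity, $\sum_xf(x)e^{-y|x|^2}$ is the covariance of $\hat f(k)$ and $\vartheta_y(k_1)\vartheta_y(k_2)$ for $k$ uniform on $[0,\pi]^2$. This covariance is strictly positive, by the usual argument for Harris's inequality [1]. Indeed, the conditional covariance given $k_2$ is positive, and the two conditional means are both decreasing in $k_2$. Integrating by (A.8) with $\nu=1$ gives $K>0$. This proves (A.7).

*Forecasting error.* Proposition 2.1 now gives $b^*=\Theta\{R/(Z_0\log R)\}\to\infty$. As $a^*$ is bounded, both $\rho^*$ and $a^*+b^*$ are $\Theta(b^*)$.

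For $j\ge2$, the index in (A.6) has $p<2$. So $\|w\|_p=\Theta(R^{-1/j})$ and $\|W^j\|_\Gamma\le C/R$. With (2.2) and (A.3), this gives $E_h^*\le C\{1+(b^*)^{2h}R^{-2}\}$.

Conversely, each row of $(B^*)^h$ has sum $(a^*+b^*)^h$ and at most $CR^2$ non-zero entries. Hence $\|(B^*)^h\|_\Gamma^2\ge c(b^*)^{2h}R^{-2}$, and (A.2) applies. ∎

## Appendix B. Lemmas

A *tiered network* is a network in which each edge also carries an integer, its tier. Its weights are given by (2.1), except that each node uses only its incident edges of lowest tier. Unspecified lengths below equal one. Lemma 2.1 and (A.1) still hold, since they use only that $W$ and $W_0$ are stochastic with zero diagonal.

Multiply the lengths in tier $i$ by $y^i$ and let $y\to\infty$. As $\lambda,\lambda_0>0$, this gives ordinary networks on the same graph whose matrices $W,W_0$ converge to the tiered ones. The series for $\Gamma$ converges uniformly, so the inner products converge too.

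**Lemma B.1.** Let $\mu$ be a probability row vector. Suppose that, for every $j\ge0$, the vector $\mu W_0^j$ is the sum of a non-negative vector with entries at most $\delta_1$ and a non-negative vector of mass at most $j\delta_2$. Then $|\mu|_\Gamma^2\le C(\delta_1+\delta_2^2)$. If $\delta_2=0$, then also $\mu\Gamma p'\le G\delta_1$ for every probability row vector $p$.

*Proof.* The vector $\gamma^{-l}\mu A^l$ is a convex combination of the $\mu W_0^j$ with $j\le l$. Thus $\|\mu A^l\|_2\le\gamma^l(\sqrt{\delta_1}+l\delta_2)$. Squaring and summing over $l$ gives the first claim. If $\delta_2=0$, then $(\mu A^l)(pA^l)'\le\gamma^{2l}\delta_1$, and summing gives the second. ∎

**Lemma B.2 (Amplifier).** Let $\lambda\ne\lambda_0$, and let $\sigma$ be as in Proposition 3.1(ii). For every large integer $D$, there is a connected tiered network of maximum degree at most $3D$ with

$$
\|W\|_\Gamma\le CD^{-\sigma},\qquad S(W_0,W)\ge cD^{-\sigma}.
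$$

If $\lambda<\lambda_0$, it can be taken to be a paired clique on $2D$ nodes.

*Proof. Case $\lambda<\lambda_0$.* Take $\xi=D^{1-\tau}$ in Section 4. Then $v$ and $v-u$ are $\Theta(D^{-\tau})$. Since $\xi^\kappa\ge D$, we also have $v_0-u_0\ge c$. As $\Gamma\preceq GI$ and $\tau\le1/2$,

$$
\|W\|_\Gamma^2\le G\{v^2+(2D-2)u^2\}\le CD^{-2\tau}.
$$

Let $\phi_i$, $\phi_i^0$ and $g_i\in[1,G]$ be the eigenvalues of $W$, $W_0$ and $\Gamma$ in a common orthonormal basis. Then

$$
S(W_0,W)=\frac{\sum_{i<j}g_ig_j(\phi_i^0-\phi_j^0)(\phi_i-\phi_j)}{N\sum_ig_i}.
$$

By (4.1), every term is non-negative. Keeping the pairs drawn from the second and third eigenspaces gives $S(W_0,W)\ge c(v_0-u_0)(v-u)\ge cD^{-\tau}$.

*Case $\lambda>\lambda_0$.* Put

$$
L=D^\sigma,\qquad F=\lfloor D^{\sigma/\tau}\rfloor,\qquad s=\lceil F^{2\tau}\rceil\le F,\qquad K=\lfloor D/F\rfloor .
$$

Then $s=\Theta(L^2)$. Since $\sigma<\tau$, there is a fixed integer $J\geq1$ with $K^J\ge L^2$ for all large $D$. Replace each vertex of the complete $K$-ary tree of depth $J$ by a block of $F$ nodes, and add the following.

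* Join a new node $o$ to all nodes of the root block, in tier $0$.
* Join each block of depth $i\ge1$ completely to its parent block, in tier $i$.
* Give each block of depth $i\ge1$ its own *reservoir*, a clique on $F$ new nodes with edges in tier $0$. Join the block to its reservoir by an $s$-regular bipartite graph, with length $(s/F)^{1/\lambda_0}$ and tier $i$.

The network is connected, its degrees are at most $F+FK+s\le3D$, and $FK^J\le N\le5FK^J$.

Let $n$ lie in a block of depth at least one. Let $p_n$ be uniform on its parent block, and let $\mu_n$ be uniform on its $s$ reservoir neighbours. Then

$$
(W_0)_{n,:}=\tfrac12p_n+\tfrac12\mu_n,\qquad W_{n,:}=vp_n+(1-v)\mu_n,\qquad\frac v{1-v}=(s/F)^{1/\kappa-1}.
$$

Since $(1-2\tau)(1/\kappa-1)=\tau$, we have $v=\Theta(1/L)$. At every other node, $W$ and $W_0$ have the same row, which we also call $\mu_n$. With $P$ the stochastic matrix whose rows are the $\mu_n$,

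$$
W=2vW_0+(1-2v)P .
$$

Each reservoir is closed under $W_0$, which is doubly stochastic on it. So, apart from the rows of $o$ and the root block, Lemma B.1 applies to $\mu_n$ with $\delta_1=CL^{-2}$ and $\delta_2=0$. The exceptional rows form a fraction at most $2L^{-2}$. Hence $0\le\langle P,Q\rangle\le CL^{-2}$ for every stochastic $Q$, including $I$, $W_0$ and $P$. It follows that

$$
\|W\|_\Gamma\le C/L,\qquad S(W_0,W)=2v\,S(W_0,W_0)+O(L^{-2}).
$$

For $n$ in a block of depth $J$, (A.1) gives $|(W_0)_{n,:}|_\Gamma\ge(W_0A^J)_{n,o}\ge(\beta/2)^J$. These are at least a fifth of all nodes. Thus $S(W_0,W_0)\ge c$ by Lemma 2.1(ii). ∎

**Lemma B.3 (Funnel).** Let $\lambda\ne\lambda_0$ and $h\ge2$. Let $D>1$ be a $2^{h-1}$-th power of an integer, and put $M=D^{1-2^{1-h}}$. There is a connected tiered network of maximum degree at most $3D$ with

$$
\|W\|_\Gamma^2\le C(M^{-1}+D^{-2\tau}).
$$

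It has a root $o$ and a set $V_h$ of at least $cN$ nodes, such that each $n\in V_h$ is at graph distance $2h+1$ from $o$ and satisfies $(W^hW_0^{h+1})_{n,o}=1/2$.

*Proof.* For $2\le k\le h$, define the integers $s_k=D^{1-2^{1-k}}$ and $m_k=D^{2^{1-k}}$. They satisfy

$$
s_km_k=D,\qquad m_2\cdots m_k=s_k,\qquad s_h=M.
$$

Let $\mathcal X=[s_2]\times\dots\times[s_h]$, with elements $x=(x_2,\dots,x_h)$. Let $V_0$ and $V_1$ be disjoint copies of $\mathcal X\times[2D]$. For $2\le k\le h$, let

$$
V_k=\mathcal X\times[2D]\times[m_2]\times\dots\times[m_k].
$$

Put $(n_1,n_0)=(1,D)$ if $\kappa>1$, and $(n_1,n_0)=(D,1)$ if $\kappa<1$. Add edges as follows.

* For $k\ge2$, join $(x,z,y_2,\dots,y_k)\in V_k$ to $(\tilde x,z,y_2,\dots,y_{k-1})\in V_{k-1}$ whenever $\tilde x_i=x_i$ for all $i\ne k$. These edges have tier $k$. They contribute degree $s_k$ in $V_k$ and degree $D$ in $V_{k-1}$.
* For each $x$, place an $n_1$-regular graph, with length $n_1^{1/\lambda}$, on the $2D$ nodes of $V_1$ labelled $x$. Join these nodes to the $2D$ nodes of $V_0$ labelled $x$ by an $n_0$-regular bipartite graph, with length $n_0^{1/\lambda}$. All these edges have tier $1$.
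* For $i=0,-1,\dots,-h$ in turn, split $V_i$ into $\lceil|V_i|/D\rceil$ non-empty groups of size at most $D$. Join each group to its own new node, in tier $i$. The new nodes form $V_{i-1}$.

Since $|V_0|\le D^{h+1}$, the layer $V_{-h-1}$ is a single node $o$. The network is connected and has degrees at most $3D$. We have $|V_k|=s_k|V_1|$ for $k\ge2$, and $|V_k|\le|V_1|$ otherwise. Hence $M|V_1|=|V_h|\ge N/(2h+2)$.

Under either weight matrix, a walk moves down one layer with probability one, unless it is in $V_1$ or at $o$. From $V_1$, it either moves down or remains in $V_1$. The probability of moving down is $1/2$ under $W$. Under $W_0$ it is at most

$$
(n_0/n_1)^{1-\kappa}=D^{-|\kappa-1|}\le D^{-\tau}.
$$

No edge changes the layer index by more than one, so the claims about $V_h$ and $o$ follow.

Let $n\in V_k$ with $k\ge2$, and put $\mu=W_{n,:}$. Under $\mu$, the coordinate $x_k$ is uniform on $[s_k]$. A $W_0$-walk started from $\mu$ leaves $x_k$ unchanged while it is in $V_1\cup\dots\cup V_{k-1}$, and it never returns to these layers after leaving them. It therefore occupies any given node of these layers with probability at most $1/s_k$. It leaves them within $j$ steps with probability at most $jD^{-\tau}$.

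Lemma B.1 now gives $|\mu|_\Gamma^2\le C(1/s_k+D^{-2\tau})$. Using the bound $G$ for all remaining rows,

$$
N\|W\|_\Gamma^2\le G(h+3)|V_1|+C\sum_{k=2}^h\big(|V_1|+|V_k|D^{-2\tau}\big)\le CN(M^{-1}+D^{-2\tau}).\qquad∎
$$
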